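# A universality property of sparse decomposition based on the smoothed ℓ⁰ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the step size μ and the number L of inner iterations of the smoothed ℓ⁰ algorithm (SL0) are fixed, its only free parameter is a decreasing sequence of widths σ. We ask which decoders can be obtained by varying this sequence. For μ > 2 and odd L, which includes the original setting μ = 2.5, L = 3, the answer is essentially all of them. For almost every n × m dictionary, every continuous odd right inverse is a locally uniform limit of SL0 maps. Moreover, a single sequence makes the unmodified algorithm converge to every vector with at most n/2 nonzero entries in a prescribed amplitude range. For random problems, a sequence that does not depend on the dictionary reaches n − 1 nonzero entries with probability arbitrarily close to one. The threshold is sharp: for μ ≤ 2 there is an open set of dictionaries on which every sequence misses a 1-sparse vector.

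**Index Terms.** Sparse decomposition, smoothed ℓ⁰ norm, graduated non-convexity, universal approximation, controllability.

## I. Introduction

Sparse component analysis, atomic decomposition and compressed sensing all lead to a system $As=x$ with $n$ equations and $m>n$ unknowns, whose sparsest solution is wanted. Suppose that $A$ has the Unique Representation Property (URP), that is, any $n$ of its columns are independent. Then at most one solution has $n/2$ or fewer nonzero entries [2]. Finding sparsest solutions is NP-hard in general [3].

The SL0 algorithm of Mohimani, Babaie-Zadeh and Jutten [1] climbs the function $F_\sigma(s)=\sum_i\exp(-s_i^2/2\sigma^2)$ on the solution set while the width $\sigma$ decreases. Put
$$A^\dagger=A^T(AA^T)^{-1},\qquad Q=I-A^\dagger A,\qquad p=A^\dagger x .$$
The algorithm starts at $\hat s_0=p$. Its $j$-th *stage* obtains $\hat s_j$ from $\hat s_{j-1}$ by $L$ repetitions of
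$$s\leftarrow s-\mu\,Q\big(s\exp(-s^2/2\sigma_j^2)\big).\tag{1}$$
Here and below, products and functions of vectors are taken entrywise. We call a finite or infinite sequence $\sigma_1>\sigma_2>\cdots>0$ a *schedule*.

The theory in [1] concerns the global maximizers of $F_\sigma$. That paper leaves open whether some schedule guarantees success for the Gaussian family, and whether some problem defeats every schedule. A convergence proof was later given in [4]. It replaces the Gaussian by a spline and requires a sparsity below $n_0/(2+2\gamma)$, where $n_0\le n$ and $\gamma$ is a null space constant. The experiments in [5] show that the choice of parameters strongly affects the recoverable sparsity.

We ask a broader question. Each finite schedule defines a map $x\mapsto\hat s_J$ that is continuous, odd, and a right inverse of $A$. *What else do these maps have in common?* The answer changes at $\mu=2$.

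- For $\mu>2$, odd $L$ and almost every $A$, they are dense among all maps with these three properties (Theorem 1).
- For the same parameters, one schedule gives exact recovery up to the uniqueness limit $n/2$ (Theorem 2), or up to $n-1$ for random problems (Theorem 3).
- For $\mu\le2$, all three statements are false (Theorem 4).

The experiments in [1] use $\mu=2.5$ and $L=3$, so the positive results apply to the algorithm as it was run. They are existence results in exact arithmetic. Unlike [4], they give no bound on the running time.

The closest results outside sparse recovery treat deep networks as control systems. Five suitable vector fields can interpolate any finite training set [6], and uniform approximation is studied in [7], [8]. Interpolation does not in general imply approximation [9]. These works have several controls per layer, with no ordering constraint. Here the layer is prescribed, and its only control is one positive number that must decrease.

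Several of our tools have precedents. Using instability to steer a trajectory is the idea of targeting in chaotic systems [10]. Our expansion resembles Butcher's series [11], and the cancellation of an error by a rescaled copy follows composition methods [12] and local controllability theory [13]. The Stone–Weierstrass step is similar to arguments used for graph networks [14].

Section II reduces the problem to a finite-dimensional one, and Section III constructs the schedules. Section IV proves the approximation and recovery theorems. Section V treats $\mu\le2$.

## II. Basic Principles of the Construction

Throughout, $2\le n<m$, all dictionaries have rank $n$, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is a standard basis vector. Until Section V we assume that **$\mu>2$ and $L$ is odd**, unless stated otherwise. Thus
$$\rho=1-\mu<-1,\qquad \lambda=\rho^L<-1 .$$

### A. The Main Idea

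Write $s=p+v$ with $v\in\operatorname{null}(A)$, and put $z=1/(2\sigma^2)$. A schedule is then an increasing sequence of values of $z$. Since $Qp=0$, iteration (1) becomes
$$v\leftarrow\rho v-\mu\sum_{l\ge1}\frac{(-z)^l}{l!}\,Q(p+v)^{2l+1}.\tag{2}$$
Let $S_z$ denote one stage, that is, $L$ repetitions of (2). For small $z$ and $v$,
$$S_z(v)\approx\lambda v+(1-\lambda)z\,Qp^3 .$$

A stage with a very large width therefore magnifies the current displacement and adds a small polynomial in $p$. Because $\lambda$ is negative, the contributions of different stages can cancel even though $z$ only increases. We will cancel them to high order, leaving only a tiny copy of a polynomial of our choice. Further stages at an almost constant width then magnify this copy to full size.

### B. Generic dictionaries

We call $A$ *generic* if it has the URP and the numbers $Q_{ij}$, $i\le j$, are linearly independent over the rationals.

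**Lemma 1.** *Almost every matrix is generic. So is almost every matrix with unit columns.*

*Proof.* Suppose that $\sum_{i\le j}c_{ij}Q_{ij}=0$ for all dictionaries with unit columns. Changing the signs of columns multiplies $Q_{ij}$ by $\epsilon_i\epsilon_j$. Hence $\sum_ic_{ii}Q_{ii}$ and each $c_{ij}Q_{ij}$ with $i<j$ vanish separately.

The dictionary $[e_1,\dots,e_{n-1},e_n,\dots,e_n]$ has $Q_{m-1,m}\ne0$ and $Q_{11}=0<Q_{mm}$. Permuting its columns shows that $c_{ij}=0$ for $i<j$ and that all $c_{ii}$ are equal. They are zero because $\operatorname{tr}Q>0$.

A nontrivial relation, multiplied by $\det AA^T$, is thus a polynomial that does not vanish identically on the connected analytic manifold $(S^{n-1})^m$. Its zeros have measure zero there and in $\mathbb R^{n\times m}$. The same holds for the $n\times n$ minors of $A$, and there are only countably many rational relations. ∎

### C. The truncated algorithm

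We define spaces of vector-valued functions of the pair $(Q,p)$. Let $W_0$ be spanned by $p$. For $j\ge1$, let $W_j$ be spanned by the functions
$$Q(y^1y^2\cdots y^{2l+1}),\qquad l\ge1,\quad y^a\in W_{j_a},\quad l+j_1+\dots+j_{2l+1}=j,\tag{3}$$
where the superscripts label the factors. Each $W_j$ is finite-dimensional, and its elements are homogeneous of degree $2j+1$ in $p$. Put
$$E_r=W_1\oplus\dots\oplus W_r,\qquad E=\bigcup_rE_r,\qquad \mathcal W=W_0+E .$$
Applying $Q$ to a product of an odd number of elements of $\mathcal W$ gives an element of $E$.

Write $v_{[j]}$ for the component of $v$ in $W_j$, and let $\Delta_t$ multiply this component by $t^j$. Define $T_z:E_r\to E_r$ by substituting $v\in E_r$ into $S_z$ and discarding the components beyond $W_r$. Unlike $S_z$, the map $T_z$ acts on all problems $(A,x)$ at once.

**Lemma 2.** *We have*
$$(T_zv)_{[j]}=\lambda v_{[j]}+h_j(z,v_{[1]},\dots,v_{[j-1]}),\tag{4}$$
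*where the $h_j$ are polynomial maps that do not depend on $r$. Moreover:*

(a) *$T_0=\lambda I$ and $T_{tz}\Delta_t=\Delta_tT_z$.*

(b) *Evaluated at $(Q,p)$, $S_{tz}(\Delta_tv)=\Delta_tT_zv+O(t^{r+1})$ as $t\to0$, uniformly in $Q$ and in bounded $z$, $p$ and $v\in E_r$.*

(c) *The values of $h_j$ span $W_j$.*

*Proof.* The form (4) and the identity $T_0=\lambda I$ follow from (2) and (3). Replacing $(z,v)$ by $(tz,\Delta_tv)$ in (2) multiplies the component in $W_j$ by $t^j$. This gives (a). It also shows that $\Delta_tT_zv$ is the Taylor polynomial of degree $r$ of $t\mapsto S_{tz}(\Delta_tv)$, which gives (b).

For (c), let $W_{j,l}$ be spanned by the functions (3) with at most $2l+1$ factors, so that $W_{j,0}=0$ and $W_{j,j}=W_j$. We show by induction on $l$ that the span of the values of $h_j$ contains $W_{j,l}$.

Let $v^{(i)}$ be the truncated result of $i$ inner steps. It is a polynomial in $z$ with constant term $\rho^iv$, and
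$$h_j=-\mu\sum_{i=0}^{L-1}\rho^{L-1-i}\sum_{l\ge1}\frac{(-z)^l}{l!}\big(Q(p+v^{(i)})^{2l+1}\big)_{[j]} .$$
Modulo $W_{j,l-1}$, the coefficient of $z^l$ is a nonzero multiple of $\sum_i\rho^{-i}(Q(p+\rho^iv)^{2l+1})_{[j]}$.

Take its part of degree $a_b$ in each $v_{[b]}$, where $a=\sum_ba_b\le2l+1$ and $l+\sum_bb\,a_b=j$. This part is a nonzero multiple of
$$\Big(\sum_{i=0}^{L-1}\rho^{\,i(a-1)}\Big)\;Q\Big(p^{2l+1-a}\prod_bv_{[b]}^{a_b}\Big).$$
The scalar sum is nonzero, because its ratio either equals 1 or has modulus different from 1. The span of the values of a polynomial map contains the values of each of its multihomogeneous parts. Polarization in each $v_{[b]}$ now gives every function (3) with $2l+1$ factors. ∎

## III. The Schedule

For $\mathbf z=(z_1,\dots,z_N)$ put $T_{\mathbf z}=T_{z_N}\circ\dots\circ T_{z_1}$. We call $\mathbf z$ *admissible* if $0<z_1<\dots<z_N<1$. We call it *regular* if the derivative of $\mathbf z\mapsto T_{\mathbf z}(0)$ at that point maps onto $E_r$. The construction takes three lemmas.

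**Lemma 3.** *For every $r$ there is an admissible regular sequence.*

*Proof.* Let $Y_N$ be the real Zariski closure of $\{T_{\mathbf z}(0):\mathbf z\in\mathbb R^N\}$. These sets are irreducible, and they are nested because $T_0(0)=0$. A strict inclusion raises the dimension, so $Y_N$ equals a fixed set $Y$ for all large $N$.

The set $Y$ is invariant under every $T_z$ and every $\Delta_t$. If $v\in Y$, then $Y$ contains all the points $T_0^iv=\lambda^iv$. Being algebraic, it contains the line $\mathbb Rv$.

We prove by induction on $j$ that $Y+E_j\subset Y$, starting from $E_0=0$. Take $v\in Y$, $y\in E_{j-1}$ and $z\in\mathbb R$. By the induction hypothesis, $\Delta_ty+t^jv\in Y$. By Lemma 2(a), the derivative of $T_{tz}$ is $\lambda I+O(t)$ on bounded sets. Hence $Y$ contains
$$T_{tz}(\Delta_ty+t^jv)=\Delta_tT_zy+\lambda t^jv+O(t^{j+1}).$$
Here $\Delta_tT_zy$ is an element of $E_{j-1}$ plus $t^jh_j(z,y)+O(t^{j+1})$. Subtract that element of $E_{j-1}$, divide by $t^j$, and let $t\to0$. We remain in $Y$, so
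$$\lambda v+h_j(z,y)\in Y .$$
Since $Y$ is closed under scalar multiplication, $Y+\mathbb Rh_j(z,y)\subset Y$. Lemma 2(c) gives $Y+W_j\subset Y$, which completes the induction.

Thus $Y=E_r$, and for large $N$ the coordinates of $T_{\mathbf z}(0)$ are algebraically independent polynomials in $\mathbf z$. By the Jacobian criterion, some maximal minor of their Jacobian is a nonzero polynomial. It cannot vanish on the whole open set of admissible sequences. ∎

By (4), the map $T_1$ has a unique fixed point $\pi\in E_r$, whose components do not depend on $r$. The next lemma shows that an increasing sequence can land on it exactly.

**Lemma 4.** *For every $r$ there is an admissible regular $\mathbf z$ with $T_{\mathbf z}(0)=\pi$.*

*Proof.* We use the implicit function theorem in the following form.

(∗) Suppose that an admissible $\mathbf z$ carries $v^*$ to $\pi$, and that the derivative of $T_{\mathbf z}(v^*)$ with respect to $\mathbf z$ is onto. Then every $v$ in an open neighborhood of $v^*$ is carried to $\pi$ by an admissible $\mathbf z'$ with $z_1'>z_1/2$, again with a derivative that is onto.

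We argue by induction on $r$, the case $r=0$ being trivial. Let $\mathbf b$ be the sequence already found for $r-1$, and let $\mathbf a$ be given by Lemma 3 for $r$. For small $t>0$, the sequence $t\mathbf a$ is regular and $T_{t\mathbf a}(0)=\Delta_tT_{\mathbf a}(0)$ is close to $0$. Applying (∗) to $\mathbf b$ in $E_{r-1}$ gives an admissible concatenation $\mathbf z=(t\mathbf a,\mathbf b')$ with
$$T_{\mathbf z}(0)=\pi+w,\qquad w\in W_r .$$
This sequence is regular in $E_r$, because $T_{\mathbf b'}$ has an invertible derivative by (4). Fix it, and let $N$ be its length.

It remains to cancel $w$. By (4),
$$T_z(v+w')=T_zv+\lambda w'\qquad(w'\in W_r).$$
So $\mathbf z$ carries $v^*=-\lambda^{-N}w$ exactly to $\pi$, and (∗) applies at $v^*$.

Choose a large $K$ with $K+N$ odd, and put $\varepsilon=|\lambda|^{-(K+N)/r}$. Since $\lambda<0$, we have $\varepsilon^r\lambda^K=-\lambda^{-N}$. The sequence $\varepsilon\mathbf z$, followed by $K$ copies of $\varepsilon$, therefore carries $0$ to
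$$\Delta_\varepsilon(\pi+\lambda^Kw)=\Delta_\varepsilon\pi+v^* .$$
For large $K$, this point lies in the neighborhood given by (∗), and $\varepsilon<z_1/2$. Both facts survive a small perturbation that makes the repeated values strictly increasing. Appending the sequence $\mathbf z'$ from (∗) completes the proof. ∎

We now return to the actual algorithm.

**Lemma 5.** *Let $w\in E$ and $R,\epsilon,\sigma_{\min}>0$. There is a finite schedule with all widths above $\sigma_{\min}$ such that*
$$\|\hat s_J-p-w(Q,p)\|<\epsilon$$
*for all $A$ and $x$ with $\|p\|\le R$.*

*Proof.* Let $w\in E_r$, and take $\mathbf z$, of length $N$, from Lemma 4. For a large integer $K$, define $t$ by
$$t^{\,r+1/2}=|\lambda|^{-K}.$$
Then $\lambda^{-K}\Delta_{1/t}w=O(t^{1/2})$. By regularity, there is an admissible $\mathbf z'$ near $\mathbf z$ with
$$T_{\mathbf z'}(0)=\pi+\lambda^{-K}\Delta_{1/t}w .$$
Run SL0 with the values $t\mathbf z'$, followed by $K$ copies of $t$. All estimates below are uniform on the compact set of pairs $(Q,p)$ with $\|p\|\le R$, and their constants do not depend on $K$.

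Put $u_i=\hat s_{N+i}-p-\Delta_t\pi$ and $B=1+\sup\|w\|$. Applying Lemma 2(b) $N$ times gives
$$u_0=\lambda^{-K}w+O(t^{r+1}).$$
The same lemma gives $S_t(\Delta_t\pi)=\Delta_t\pi+O(t^{r+1})$. The derivative of $S_t$ is $\lambda I+O(t)$ on bounded sets. So, whenever $\|u_i\|\le B$,
$$u_{i+1}=\lambda u_i+O(t\|u_i\|)+O(t^{r+1}).$$

Put $\tilde u_i=\lambda^{K-i}u_i$ for $0\le i\le K$, so that $\|u_i\|\le\|\tilde u_i\|$. For some constant $C$,
$$\|\tilde u_0-w\|\le Ct^{1/2},\qquad \|\tilde u_{i+1}-\tilde u_i\|\le Ct^{1/2}\quad\text{whenever }\|\tilde u_i\|\le B .$$
Since $t$ decays exponentially in $K$, we have $C(K+1)t^{1/2}\to0$. For large $K$, induction on $i$ therefore gives $\|\tilde u_i\|\le B$ throughout, and
$$\|u_K-w\|\le C(K+1)t^{1/2}.$$

As $\Delta_t\pi=O(t)$, the output tends uniformly to $p+w$, while the smallest width $(2t)^{-1/2}$ tends to infinity. Fix a large $K$. By uniform continuity, the repeated widths can be perturbed to be strictly decreasing. ∎

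**Remark 1.** The schedule depends on the function $w$, but not on the problem $(A,x)$ at which it is evaluated.

**Remark 2.** The parity of $L$ was used only to make $\lambda$ negative in Lemma 4.

## IV. Theoretical Analysis of the Resulting Decoders

### A. Approximation of arbitrary decoders

For $y\in\mathcal W$, let $y_i(A,s)$ be the $i$-th entry of $y$ for the problem $x=As$.

**Lemma 6.** *Let $\Omega$ be a compact set of pairs $(A,s)$, invariant under $s\mapsto-s$. Suppose that, for all $(A,s),(A',s')\in\Omega$ and all indices $i,i'$,*
$$y_i(A,s)=y_{i'}(A',s')\ \text{ for all }y\in\mathcal W\quad\Longrightarrow\quad s_i=s'_{i'}.\tag{5}$$
*Then for all $\epsilon,\sigma_{\min}>0$ there is a finite schedule above $\sigma_{\min}$ whose output for $x=As$ is within $\epsilon$ of $s$, for every $(A,s)\in\Omega$.*

*Proof.* Regard the elements of $\mathcal W$ as continuous scalar functions on $\Omega\times\{1,\dots,m\}$. By the Stone–Weierstrass theorem, polynomials in these functions approximate every continuous function that is constant on the classes they do not separate. By (5), the function $(A,s,i)\mapsto s_i$ is of this kind.

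This function and all elements of $\mathcal W$ are odd in $s$. Deleting the monomials of even degree therefore does not increase the uniform error. We obtain a linear combination $y$ of products of an odd number of elements of $\mathcal W$, with $\|y-s\|<\epsilon/2$ on $\Omega$.

Now $w=Qy$ belongs to $E$. Since $s=p+Qs$, we have $\|p+w-s\|<\epsilon/2$. Apply Lemma 5 with accuracy $\epsilon/2$. ∎

**Theorem 1.** *Let $\mu>2$, let $L$ be odd, and let $A$ be generic. Let $X=-X\subset\mathbb R^n$ be compact, and let $D:X\to\mathbb R^m$ be continuous and odd, with $AD(x)=x$. For all $\epsilon,\sigma_{\min}>0$ there is a finite schedule above $\sigma_{\min}$ such that*
$$\|\hat s_J(x)-D(x)\|<\epsilon\qquad\text{for all }x\in X .$$

*Proof.* We check (5) for $\Omega=\{(A,D(x)):x\in X\}$. Suppose that all elements of $\mathcal W$ agree at $(x,i)$ and $(x',i')$.

For $\alpha>0$, choose an odd polynomial $\phi_\alpha$ that equals 1 at $\alpha$ and vanishes at every other magnitude occurring in $p$ or $p'$. The vector $\phi_\alpha(p)$ has entries in $\{0,\pm1\}$, and it records the positions and signs of the entries of $p$ of magnitude $\alpha$. Since $Q\phi_\alpha(p)$ belongs to $E$,
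$$\sum_jQ_{ij}\,\phi_\alpha(p_j)=\sum_jQ_{i'j}\,\phi_\alpha(p'_j).\tag{6}$$

If $i=i'$, rational independence gives $\phi_\alpha(p)=\phi_\alpha(p')$ for every $\alpha$. Then $p=p'$ and $x=x'$.

If $i\ne i'$, the two sides of (6) have only the entry $Q_{ii'}$ in common. Hence $p$ is a multiple of $e_{i'}$ and $p'$ is a multiple of $e_i$. But $Qp=Qp'=0$ and no column of $Q$ vanishes, so $x=x'=0$. Oddness gives $D(0)=0$.

In both cases $D(x)_i=D(x')_{i'}$. ∎

**Remark 1.** Continuity, oddness and the identity $AD(x)=x$ pass to uniform limits. Theorem 1 therefore describes the closure of the SL0 maps exactly.

**Remark 2.** The URP alone is not enough. Take
$$A=\begin{pmatrix}1&1&1\\0&1&-1\end{pmatrix},\qquad s^0=(3,0,0)^T .$$
Then $p=(1,1,1)^T$. The vector to which $Q$ is applied in (1) is a multiple of $p$, so the algorithm never moves, whatever its parameters.

### B. Convergence to the sparsest solution

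Passing from approximation to exact recovery requires a further argument, because the inner loop is unstable near the solution. If $s^0$ has fewer than $m-n$ nonzero entries, some nonzero null vector vanishes on its support. The derivative of (1) at $s^0$ multiplies this vector by $1-\mu<-1$.

We show that the resulting oscillation stays within a multiple of $\sigma$. The statement is related to the perceptron cycling theorem [15], and to the invariant sets proposed in [16] to explain unstable gradient descent.

**Lemma 7.** *Let $\mu>0$ and $L\ge1$ be arbitrary. Let $\mathcal A$ be a compact set of dictionaries with the URP, and let $a>0$. There are $c\in(0,1)$ and $\bar\sigma,\tau>0$ with the following property.*

*Let $A\in\mathcal A$ and $x=As^0$, where $s^0$ has at most $n$ nonzero entries, all of magnitude at least $a$. Continue SL0 from any solution within $\bar\sigma$ of $s^0$, using the widths $\bar\sigma,c\bar\sigma,c^2\bar\sigma,\dots$ Then the error after the stage of width $\sigma$ is at most $\tau\sigma$.*

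*Proof.* Put $d=m-n$. For an index set $I$ with $|I|\le d$, let $\Pi_I$ be the orthogonal projector onto
$$V_I=\{u\in\operatorname{null}(A):u_i=0\text{ for }i\in I\}.$$
By the URP, $\dim V_I=d-|I|$. Thus $\Pi_I$ is continuous in $A$, and
$$\kappa=\min\{\|\Pi_Ie_i\|:A\in\mathcal A,\ |I|<d,\ i\notin I\}>0 .$$
Put $\theta=(2+8/\kappa^2)^{-1}\le1/10$ and $\alpha_j=\theta^{d-j}$. On $\operatorname{null}(A)$ define the norm
$$|u|_A=\max_{|I|<d}\frac{\|\Pi_Iu\|}{\sqrt{1-\alpha_{|I|}}},$$
which satisfies $\|u\|\le|u|_A\le2\|u\|$.

Let $\psi(t)=t\exp(-t^2/2)$, and let $Z$ be the set of zero entries of $s^0$, so that $|Z|\ge d$. Put
$$H(u)=u-\mu\sum_{i\in Z}\psi(u_i)\,Qe_i .$$
We claim that, for a sufficiently large $\tau\ge2$ independent of $A$ and $Z$,
$$|u|_A\le\tau\quad\Longrightarrow\quad|H(u)|_A<\tau.\tag{7}$$

Fix $I$ with $|I|=j<d$, and put $y=\Pi_Iu$. If $\|y\|^2\le\tau^2(1-2\alpha_j)$, then for large $\tau$
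$$\|\Pi_IH(u)\|\le\tau\sqrt{1-2\alpha_j}+\mu\sqrt m<\tau\sqrt{1-\alpha_j}.$$

Otherwise $\|u-y\|^2\le2\alpha_j\tau^2$. For $i\notin I$, the space $V_{I\cup\{i\}}$ is the hyperplane of $V_I$ with normal $\Pi_Ie_i$. Therefore
$$y_i^2=\|\Pi_Ie_i\|^2\big(\|y\|^2-\|\Pi_{I\cup\{i\}}u\|^2\big)\ge\kappa^2\tau^2(\alpha_{j+1}-2\alpha_j)=8\alpha_j\tau^2 .$$
This includes the case $j+1=d$, where the last projection is zero and $\alpha_d=1$. It follows that $|u_i-y_i|\le|y_i|/2$ and $u_i^2\ge2\alpha_0\tau^2$. Hence, for large $\tau$,
$$\psi(u_i)=\omega_iy_i,\qquad0<\omega_i\le\tfrac32\exp(-\alpha_0\tau^2)<1/\mu .$$
Since $\Pi_Ie_i=0$ for $i\in I$,
$$\Pi_IH(u)=\Pi_I\Big(y-\mu\sum_{i\in Z\setminus I}\omega_iy_ie_i\Big).$$
The set $Z\setminus I$ is nonempty, and $y$ is nonzero on it. The last vector thus has norm strictly less than $\|y\|\le\tau\sqrt{1-\alpha_j}$. This proves (7).

By compactness, the conclusion of (7) improves to $|H(u)|_A\le c_1\tau$ with a uniform $c_1<1$. Put $c=(1+c_1)/2$.

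In the variable $u=(s-s^0)/\sigma$, iteration (1) is $H$ plus the terms $-\mu\psi(s_i^0/\sigma+u_i)Qe_i$ with $i\notin Z$. When $|u|_A\le\tau$, the arguments of these terms have magnitude at least $a/\sigma-\tau$. So there is a $\bar\sigma$ such that, for $\sigma\le\bar\sigma$, every inner step maps the ball $|u|_A\le\tau$ into the ball $|u|_A\le c\tau$. Replacing $\sigma$ by $c\sigma$ leaves $u$ in the first ball. Initially $|u|_A\le2\le\tau$, and the lemma follows. ∎

**Theorem 2.** *Let $\mu>2$, let $L$ be odd, let $A$ be generic, and let $0<a<R$. There is one schedule, geometric from some point on, such that $\hat s_j\to s^0$ for $x=As^0$ whenever $s^0$ has at most $n/2$ nonzero entries, with magnitudes in $[a,R]$. The convergence is uniform and geometric.*

*Proof.* These vectors form a compact symmetric set, on which $A$ is injective by the URP. The inverse map $As^0\mapsto s^0$ is therefore continuous and odd. Take $c$ and $\bar\sigma$ from Lemma 7. Apply Theorem 1 with $\epsilon=\sigma_{\min}=\bar\sigma$, and append the widths $\bar\sigma,c\bar\sigma,\dots$ ∎

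That schedule depends on $A$. The next one depends only on the distribution of the problem.

**Theorem 3.** *Let $\mu>2$ and let $L$ be odd. Let $A$ have independent standard Gaussian entries, with or without normalization of its columns. Let $s^0$ be independent of $A$ and have between $1$ and $n-1$ nonzero entries, which have a joint density given the support. For every $\epsilon>0$ there is a deterministic schedule for which $\hat s_j\to s^0$ with probability at least $1-\epsilon$.*

*Proof.* The following properties hold almost surely.

1. *$A$ is generic.* This is Lemma 1.
2. *$s^0$ is the unique sparsest solution.* A competing support has at most $n-1$ elements and omits an index of the support of $s^0$. By the URP, the omitted column lies outside the span of the competing columns. So $As^0$ lies in that span with probability zero.
3. *The entries of $p$ are nonzero and have distinct magnitudes.* Put $P=I-Q$. Since $Q=(\operatorname{tr}P/n)I-P$, the entries $P_{ij}$, $i\le j$, are also rationally independent. As $p=Ps^0$, each $p_i$ and each $p_i\pm p_j$ with $i\ne j$ is a nonzero linear form in the active entries of $s^0$.

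By inner regularity, there is a compact set $\Omega$ of such pairs, of probability at least $1-\epsilon$, on which all nonzero entries have magnitude at least some $a>0$. Enlarge it to be invariant under $s\mapsto-s$. By Lemmas 6 and 7, it remains to check (5).

Suppose that all elements of $\mathcal W$ agree at $(A,s,i)$ and $(A',s',i')$. Then (6) holds with $Q'$ on its right side. No $Q_{ij}$ vanishes, so each magnitude of $p$ also occurs in $p'$. Thus $p=Up'$ for a signed permutation matrix $U$. Since $p_i=p'_{i'}$, we have $Ue_{i'}=e_i$.

By (3), every $y\in\mathcal W$ satisfies $y(UQ'U^T,Up')=Uy(Q',p')$. We may therefore replace $(A',s',i')$ by $(A'U^T,Us',i)$, and assume that $p=p'$ and $i=i'$.

Choose odd polynomials $\chi_j$ with $\chi_j(p)=e_j$. The $i$-th entries of
$$Q\chi_j(p)\qquad\text{and}\qquad Q\big(\chi_j(p)^2\,Q\chi_l(p)\big)$$
are $Q_{ij}$ and $Q_{ij}Q_{jl}$. Both functions belong to $E$, so $Q_{jl}=Q'_{jl}$ for all $j,l$. The two problems now have the same solution set, and property 2 gives $s=s'$. ∎

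**Remark 1.** The sparsity levels cannot be raised in general. Beyond $n/2$, two sparse vectors can have the same measurements. With $n$ active entries, every set of $n$ columns provides a solution that is at least as sparse.

### C. Noisy measurements

Let $M$ be the constant of [1], the largest norm of the left inverses of the submatrices of $A$ with at most $n$ columns.

**Corollary 1.** *Let $A$ be generic and $R,\epsilon>0$. There is a finite schedule such that, for $x=As^0+\nu$,*
$$\|\hat s_J-s^0\|\le\sqrt2\,M\|\nu\|+\epsilon$$
*whenever $s^0$ has at most $n/2$ nonzero entries and $\|s^0\|,\|\nu\|\le R$.*

*Proof.* We use Lipschitz extension, as in [17]. On vectors with at most $n/2$ nonzero entries, the map $As\mapsto s$ is $M$-Lipschitz. Kirszbraun's theorem extends it to an $M$-Lipschitz map $G:\mathbb R^n\to\mathbb R^m$, which we may replace by its odd part. For $D(x)=A^\dagger x+QG(x)$ we have
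$$D(As^0+\nu)-s^0=A^\dagger\nu+Q\big(G(As^0+\nu)-G(As^0)\big).$$
The two terms are orthogonal. Each has norm at most $M\|\nu\|$, the first because $A^\dagger\nu$ is the shortest solution of $As=\nu$. Apply Theorem 1 on a large ball. ∎

**Remark 1.** For sparsity $k<n/2$, the bound in [1] for the global maximizer of $F_\sigma$ has an additional factor of order $m^2\sqrt{\ln m}\,\|A^\dagger\|/(n-2k)$, and its width is chosen from the noise level. Here one schedule serves all noise levels up to $R$.

## V. Step Sizes up to Two

In this section $0<\mu\le2$, and $L$ and the schedule are arbitrary. We first show that large widths now have little effect.

**Lemma 8.** *Every iterate $s$ computed with a width $\sigma\ge\|p\|$ satisfies $\|s-p\|\le\|p\|^2/\sigma$.*

*Proof.* Put $\Psi_\sigma=\sigma^2(m-F_\sigma)$. Its Hessian is at most $I$, and (1) is projected gradient descent on it with step $\mu\le2$. So no inner step increases $\Psi_\sigma$. Decreasing $\sigma$ does not increase it either, and initially it is at most $\|p\|^2/2$. With $q=\|p\|^2/2\sigma^2\le1/2$, this gives
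$$1-\exp(-\|s\|^2/2\sigma^2)\le m-F_\sigma(s)\le q .$$
Since $-\ln(1-q)\le q+q^2$, we obtain $\|s-p\|^2=\|s\|^2-\|p\|^2\le\|p\|^4/2\sigma^2$. ∎

**Lemma 9.** *There is an $\eta=\eta(m,n)>0$ with the following property. Let $b$ be a solution with support $\Gamma$, where $|\Gamma|\le n$ and $1\le|b_i|\le2$ on $\Gamma$. Suppose that $\|v_\Gamma\|\le\eta\|v\|$ for all $v\in\operatorname{null}(A)$. Then all iterates stay within $1/2$ of $b$.*

*Proof.* Put
$$\zeta=1-\exp\Big(-\frac1{64m(16n)^2}\Big),\qquad\xi=\frac{\zeta}{16m},\qquad\eta=\frac{\xi}{2\sqrt n}.$$
By duality, $\|Qy\|\le\eta\|y\|$ for every $y$ supported in $\Gamma$. Thus $\|p-b\|=\|Qb\|\le\xi\le1/8$ and $\|p\|\le2\sqrt n$. Lemma 8 now proves the assertion as long as $\sigma\ge16n$.

Let $\sigma<16n$, and suppose that $v=s-b$ has norm at most $1/2$. Put $g=\exp(-s^2/2\sigma^2)$ and $g_*=\exp(-1/(8\sigma^2))$. Then $g_i\le g_*$ on $\Gamma$ and $g_i\ge g_*$ off $\Gamma$. The next value of $v$ is $v^+=Q(v-\mu gv)-\mu Q(gb)$, so
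$$\|v^+\|\le\|v-\mu gv\|+\mu g_*\xi .$$
All the factors $1-\mu g_i$ lie in $[-1,1]$. If $\|v\|\le1/4$, this gives $\|v^+\|\le1/2$.

Otherwise some $i\notin\Gamma$ has $v_i^2\ge1/(32m)$, and hence $1-g_i\ge\zeta$. Therefore
$$\|v-\mu gv\|^2\le\tfrac14-\mu g_i(2-\mu g_i)v_i^2\le\tfrac14-\mu g_*\xi .$$
This implies $\|v-\mu gv\|\le\frac12-\mu g_*\xi$, and again $\|v^+\|\le1/2$. ∎

**Theorem 4.** *For all $2\le n<m$ there is a nonempty open set of dictionaries on which every multiple $s^0$ of $e_m$ satisfies*
$$\|\hat s_j-s^0\|\ge\|s^0\|/2\tag{8}$$
*for every $\mu\in(0,2]$, every $L$, every schedule and every $j$. There is also an open set, containing dictionaries with unit columns, on which each dictionary has a nonzero 2-sparse vector with this property.*

*Proof.* Take $A=[B,C]$, where $B$ is invertible and all entries of $B^{-1}C$ lie in $(\gamma,2\gamma)$. For $s^0=e_m/\gamma$, the solution $b$ supported on $\Gamma=\{1,\dots,n\}$ has its nonzero entries in $(1,2)$. Null vectors satisfy $v_\Gamma=-B^{-1}Cv_{\Gamma^c}$, so Lemma 9 applies for small $\gamma$. As $b$ and $s^0$ have disjoint supports, the error is at least $\|s^0\|-1/2$, which gives (8). Other multiples of $e_m$ follow from oddness and from scaling $x$ and the schedule together.

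For the second statement, take the unit columns $a_i=e_i$ for $i<n$, $a_i=e_n$ for $n\le i<m$, and
$$a_m=\gamma(e_1+\dots+e_{n-1})+\sqrt{1-(n-1)\gamma^2}\;e_n .$$
Null vectors satisfy $v_i=-\gamma v_m$ on $\Gamma=\{1,\dots,n-1\}$. For small $\gamma$, the null space condition of Lemma 9 thus holds for this dictionary and all nearby ones.

For each of them, choose $\beta$ so that $a_m-\beta a_n$ lies in the span of $a_1,\dots,a_{n-1}$, and put $s^0=\frac3{2\gamma}(e_m-\beta e_n)$. There is then a solution $b$ supported on $\Gamma$ with nonzero entries close to $3/2$, and (8) follows as before. ∎

**Remark 1.** By Lemma 1, the first open set contradicts Theorems 1–3 for $\mu\le2$. For $n\ge4$, the second shows that normalizing the columns does not restore Theorems 1 and 2.

**Remark 2.** The proofs treat one inner step at a time. They therefore also cover an inner loop that uses small steps and runs arbitrarily long, as in the usual picture of graduated non-convexity.

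## VI. Conclusions

We have determined which decoders SL0 can approximate through its sequence of widths when $\mu>2$ and $L$ is odd. For a generic dictionary, they are all the continuous odd right inverses. A suitable sequence also gives exact recovery up to the uniqueness limit.

For the algorithm as implemented, this settles two questions raised in [1]. A sequence that guarantees success on a given amplitude range exists for almost every dictionary at the step size used there. Problems that defeat every sequence exist for every step size, and for $\mu\le2$ they occur on an open set of dictionaries. The successful sequences do not follow the maximizers of $F_\sigma$. They use the instability of the inner loop.

We have no useful bound on the length of these sequences or on the precision they require, and we do not propose them as a practical method. It remains open whether Theorem 1 holds for even $L$, and what can be achieved when consecutive widths must have a ratio close to one.

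## References

[1] H. Mohimani, M. Babaie-Zadeh and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed ℓ⁰ norm," *IEEE Trans. Signal Process.*, vol. 57, 2009; arXiv:0809.2508.

[2] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[3] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[4] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten, "Sparse recovery using smoothed ℓ⁰ (SL0): convergence analysis," arXiv:1001.5073.

[5] C. S. Oxvig, P. S. Pedersen, T. Arildsen and T. Larsen, "Improving smoothed ℓ⁰ norm in compressive sensing using adaptive parameter selection," arXiv:1210.4277.

[6] C. Cuchiero, M. Larsson and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," arXiv:1908.07838.

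[7] P. Tabuada and B. Gharesifard, "Universal approximation power of deep residual neural networks via nonlinear control theory," arXiv:2007.06007.

[8] Y. Duan and Y. Cai, "A minimal control family of dynamical systems for universal approximation," arXiv:2312.12903.

[9] J. Cheng, Q. Li, T. Lin and Z. Shen, "Interpolation, approximation and controllability of deep neural networks," arXiv:2309.06015.

[10] T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke, "Using chaos to direct trajectories to targets," *Phys. Rev. Lett.*, vol. 65, 1990.

[11] J. C. Butcher, "Coefficients for the study of Runge–Kutta integration processes," *J. Austral. Math. Soc.*, vol. 3, 1963.

[12] H. Yoshida, "Construction of higher order symplectic integrators," *Phys. Lett. A*, vol. 150, 1990.

[13] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[14] N. Keriven and G. Peyré, "Universal invariant and equivariant graph neural networks," *NeurIPS*, 2019.

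[15] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[16] K. Ahn, J. Zhang and S. Sra, "Understanding the unstable convergence of gradient descent," arXiv:2204.01050.

[17] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.
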